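# Critical mixing rates in the strong laws for kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan, Klesov and Lang (2010) derived almost sure rates for kernel estimators of dependent data from moment inequalities. We find how much strong mixing is needed for the exact strong laws of the independent case. Suppose that $\alpha(k)=O(k^{-\tau})$, that the marginal density is continuous and the bivariate densities are bounded, that the kernel is Lipschitz with compact support, and that $h_n^d=n^{-1/(1+b)}$. The density estimator obeys the pointwise law of the iterated logarithm if $\tau>\min(2,b)$. Under a Sobolev condition on the kernel, it obeys the uniform law of the logarithm if $\tau>\max(2,1+2/b)$. Each law can fail at every smaller exponent. We also find both thresholds for regression with $r>2$ conditional moments. The main tool is a dimension-free decoupling inequality for maxima of strongly mixing sums with bounded Hilbert valued terms.

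*AMS Subject Classifications:* 60F15, 60G10, 62G07, 62G08.

*Key words and phrases:* strong mixing, kernel estimators, law of the iterated logarithm, uniform rate of convergence.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$. Let $f$ be the density of $X_0$ and put $g(x)=\mathbb E(Y_0\mid X_0=x)f(x)$. The kernel estimator of $g$ is
$$\hat g_n(x)=\frac1{nh_n^d}\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{h_n}\Big).$$
The case $Y_i\equiv1$ gives the density estimator $\hat f_n$, and $\hat g_n/\hat f_n$ is the Nadaraya–Watson estimator. For independent data the exact almost sure rates are given by a law of the iterated logarithm at a point [11] and by a law of the logarithm in the uniform norm [22], [9].

Doukhan, Klesov and Lang [7] treat dependent data. From a bound on the $p$th moment of $\hat g_n(x)-\mathbb E\hat g_n(x)$ they derive the pointwise rate up to a factor $\ln^\epsilon n$, $\epsilon>1/p$. We ask at which mixing rates the exact laws survive.

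Let $\alpha(k)=O(k^{-\tau})$ and $h_n^d=n^{-1/(1+b)}$. Suppose that the pairs $(X_0,X_k)$ have uniformly bounded densities and that $Y_0$ has a bounded conditional moment of order $r\in(2,\infty]$. The full assumptions are (A1)–(A4) in Section 3. With $b'=\min(b,2-2/r)$, put
$$\tau_{\rm pt}=\frac{rb'}{r-1-b'},\qquad \tau_{\rm un}=\max\Big\{\frac{2r}{r-2},\ \frac{r(b+2)}{(b(r-2)-2)_+}\Big\}.\tag{1}$$
The pointwise law holds for $\tau>\tau_{\rm pt}$ and the uniform law for $\tau>\tau_{\rm un}$, with the constants of the independent case (Theorem 2). Below these values they can fail by a power of $n$ (Theorem 3). The cases of equality are not decided.

For bounded responses and the usual bandwidth for smoothness $\rho$, we have $b=2\rho/d$ and
$$\tau_{\rm pt}=\min(2,\,2\rho/d),\qquad\tau_{\rm un}=\max(2,\,1+d/\rho).$$
Thus in high dimension the pointwise law does not even need summable mixing coefficients, while the uniform law needs faster and faster mixing. Below $\tau_{\rm pt}$ no estimator at all keeps the rate of the independent case (Theorem 4). For bounded responses we find the best exponent in that range (Theorem 5).

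For densities, the classical conditions for asymptotic normality correspond to $\tau>2$ [19], [3]. They make the covariances negligible. Mean square bounds under slower mixing are given in [14]. For $\tau_{\rm pt}<\tau<2$ the variance can have the wrong order (Remark 1), so the moment hypothesis of [7] cannot cover this range. That strong dependence may be invisible in a hard nonparametric problem has been observed for moving averages [12] and for empirical processes over large classes [5].

Uniform rates under strong mixing are proved in [15], [16], [13]. See [10] for absolute regularity and [23] for $\rho$-mixing. The proofs under strong mixing apply a scalar inequality at each point of a grid, and pay the mixing error once per point. Even with only $h_n^{-d}$ points, this route asks for $\tau>1+4/b$ in the density case. Theorem 1 pays that error only once. To our knowledge neither this inequality nor the critical values (1) were known.

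## 2. Basic results

Put $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. All Hilbert spaces are real and separable. If $F,F'$ are bounded Hilbert valued variables, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, then
$$|\mathbb E\langle F,F'\rangle-\langle\mathbb EF,\mathbb EF'\rangle|\le8\,\alpha(\mathcal A,\mathcal B)\,\|F\|_\infty\|F'\|_\infty.\tag{2}$$
An inequality of this form is due to Dehling and Philipp [6]. For real variables it holds with constant 4. Grothendieck's inequality, whose constant is less than 2 [17], then gives (2) for simple variables, and the general case follows by approximation.

As in [4], we replace a maximum by a smooth function of a sum of exponentials. Our choice is
$$\psi(w)=\Big(1+\sum_{j=1}^De^{w_j}\Big)^{-1},\qquad w\in\mathbb R^D.$$
For $u>0$,
$$\mathbf 1\{\max_jw_j>u\}-e^{-u}\le1-\psi(w)\le\mathbf 1\{\max_jw_j>-u\}+De^{-u}.\tag{3}$$
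The numbers $\pi_0=\psi(w)$ and $\pi_j=\pi_0e^{w_j}$ sum to 1, and
$$\psi(w+y)=\frac{\pi_0}{1+\sum_{j\ge1}\pi_j(e^{y_j}-1)}.\tag{4}$$

**Theorem 1.** *Let $B_1,\dots,B_N$ be Hilbert valued, with $\|B_i\|\le\Lambda$ and $\alpha(\sigma(B_1,\dots,B_{i-1}),\sigma(B_i))\le\alpha$. For nonrandom vectors $e_{ij}$ of norm at most 1, put $R_j=\sum_i\langle B_i,e_{ij}\rangle$, $1\le j\le D$. Define $R_j^*$ in the same way from independent variables $B_i^*$ distributed as the $B_i$. Then, for $z\in\mathbb R^D$ and $0<t\le1/(3\Lambda)$,*
$$|\mathbb E\psi(t(R-z))-\mathbb E\psi(t(R^*-z))|\le8N\alpha.\tag{5}$$
*Consequently, for $\delta>0$,*
$$\mathbb P\big(\max_j(R_j-z_j)>\delta\big)\le\mathbb P\big(\max_j(R_j^*-z_j)>-\delta\big)+8N\alpha+(D+1)e^{-\delta/(3\Lambda)},$$
*and the same holds with $R$ and $R^*$ interchanged.*

Under absolute regularity such a comparison follows from Berbee's coupling [2], which is not available under strong mixing.

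**Proof.** Take $(B_i^*)$ independent of $(B_i)$, and replace $B_N,B_{N-1},\dots,B_1$ by their copies one at a time. When $B_i$ is replaced, condition on $B^*_{i+1},\dots,B^*_N$. Use (4) with $y_j=t\langle B_i,e_{ij}\rangle$ and with all other terms in $w$. The weights $\pi_j$ are then functions of $B_1,\dots,B_{i-1}$.

The map $\Phi(x)=\bigoplus_{k\ge1}x^{\otimes k}/\sqrt{k!}$ satisfies $\langle\Phi(x),\Phi(x')\rangle=e^{\langle x,x'\rangle}-1$. Put
$$F=\sum_{j\ge1}\pi_j\Phi(e_{ij}/\sqrt3),\qquad F'=\Phi(\sqrt3\,tB_i).$$
Both squared norms are at most $e^{1/3}-1<1/2$, and (4) becomes
$$\psi(w+y)=\frac{\pi_0}{1+\langle F,F'\rangle}=\pi_0+\sum_{k\ge1}(-1)^k\big\langle\pi_0F^{\otimes k},F'^{\otimes k}\big\rangle.$$
By (2), replacing $B_i$ by $B_i^*$ changes the expectation of the $k$th term by at most $8\alpha2^{-k}$. Summing over $k$ and $i$ gives (5). The last assertion follows from (3). ∎

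The next lemma is Lindeberg's method for $\psi$. Write $\Theta(y)=|y|^3e^{3|y|}$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N,\gamma_1,\dots,\gamma_N$ be independent centered vectors in $\mathbb R^D$. For every $w$, the difference $|\mathbb E\psi(w+\sum\xi_i)-\mathbb E\psi(w+\sum\gamma_i)|$ is at most*
$$\sum_i\Big(2\max_{j,k}|\mathbb E\xi_{ij}\xi_{ik}-\mathbb E\gamma_{ij}\gamma_{ik}|+3\max_j\mathbb E\Theta(\xi_{ij})+3\max_j\mathbb E\Theta(\gamma_{ij})\Big).$$

**Proof.** Put $y_0=0$ and $A(u)=\sum_{j\ge0}\pi_je^{uy_j}$, so that $\psi(w+uy)=\pi_0/A(u)$. For $0\le u\le1$, the inequalities of Hölder, Jensen and Chebyshev give in turn
$$|(1/A)'''|\le13A^{-2}\sum\pi_j|y_j|^3e^{uy_j}\le13\sum\pi_je^{2|y_j|}\sum\pi_j|y_j|^3e^{|y_j|}\le13\sum\pi_j\Theta(y_j).$$
Hence $\psi(w+y)$ differs by at most $3\sum\pi_j\Theta(y_j)$ from
$$\pi_0\Big(1-\sum\pi_jy_j-\tfrac12\sum\pi_jy_j^2+\big(\sum\pi_jy_j\big)^2\Big).$$
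Replace $\xi_i$ by $\gamma_i$ one index at a time. At each step the weights are independent of $\xi_i$ and $\gamma_i$, which gives the bound. ∎

**Notation.** We write $u_n\ll u_n'$ if $u_n\le n^{-\epsilon}u_n'$ for some $\epsilon>0$ and all large $n$. The letters $c,C$ denote positive constants independent of $n$. Distances in $\mathbb R^d$ are taken in the maximum norm. For $r=\infty$, formulas in $r$ are read as limits.

## 3. Partial sums

Let $U\subset\mathbb R^d$ be open and put $v(x)=\mathbb E(Y_0^2\mid X_0=x)f(x)$. We use the following conditions.

**(A1)** $\alpha(k)=\alpha(\sigma(Z_i,i\le0),\sigma(Z_i,i\ge k))=O(k^{-\tau})$, where $\tau>0$.

**(A2)** On $U$, the density $f$ is bounded, $v$ is continuous, and $\mathbb E(|Y_0|^r\mid X_0=x)f(x)$ is bounded. Here $r\in(2,\infty]$, and $r=\infty$ means that $Y_0$ is bounded. The pairs $(X_0,X_k)$, $k\ge1$, have densities on $U\times U$ with a common bound.

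**(A3)** $K$ is Lipschitz, vanishes outside $[-1,1]^d$, and $\int K=1$. The sequence $a_n=h_n^d$ is nonincreasing and regularly varying with index $-1/(1+b)$, where $b>0$.

**(A4)** The Fourier transform of $K$ satisfies $\int|\widehat K(\omega)|^2\prod_{l=1}^d(1+|\omega_l|)^\beta\,d\omega<\infty$ for some $\beta>1$.

Condition (A4) is used only for uniform results. It follows from (A3) when $d=1$, when $K$ is a product of one-dimensional Lipschitz kernels, and when $K\in C^k$ with $k>d/2$.

Put
$$S_n(x)=na_n\big(\hat g_n(x)-\mathbb E\hat g_n(x)\big),\qquad\sigma_n=\sqrt{na_n}.$$
We often omit the index of $h_n,a_n,\sigma_n$. Throughout, $J\subset U$ is either a point or a compact cube. Let $V$ be its $2h$-neighborhood. The volume $|V|$ has order $a$ for a point and order 1 for a cube.

Call a sum *admissible* if it has the form
$$T=\sum_{i=1}^n\big(Y_i\phi_i(X_i)-\mathbb EY_i\phi_i(X_i)\big),\qquad\phi_i(u)=\sum_{l=1}^2c_l\mathbf 1_{A_l}(i)K\Big(\frac{u-x}{h^{(l)}}\Big),$$
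where $x\in J$, $|c_l|\le1$, $h^{(l)}\in[h,2h]$, and $A_1,A_2$ are intervals. Its *Gaussian counterpart* is $G=\sum_i\int\phi_i\sqrt v\,dW_i$, where the $W_i$ are independent white noises on $\mathbb R^d$.

**Proposition 1.** *Assume (A1)–(A3). Suppose that $J$ is a point and $\tau>\tau_{\rm pt}$, or that $J$ is a cube, (A4) holds and $\tau>\tau_{\rm un}$. Fix $A>0$. There is $\epsilon>0$ such that, for all large $n$, all admissible $T_1,\dots,T_D$ with $D\le n^A$, and all $z\in\mathbb R^D$,*
$$\mathbb P\big(\max_j(T_j-z_j)>n^{-\epsilon}\sigma\big)\le\mathbb P\big(\max_j(G_j-z_j)>0\big)+n^{-\epsilon}.$$
*The same holds with $T$ and $G$ interchanged. For $J=\{x\}$ the assertion is uniform in $x$ over compact subsets of $U$.*

**Proof.** Call a random quantity *negligible* if, for some $\epsilon>0$ and all large $n$, it exceeds $n^{-\epsilon}\sigma$ with probability at most $n^{-\epsilon}$.

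*Step 1. Parameters.* Put $M_0=(n|V|/\sigma)^{1/(r-1)}$ and $L_0=n^{1/(1+\tau)}$. We claim that one of the following holds:

- (a) $\tau>2r/(r-2)$ and $M_0L_0\ll\sigma$;
- (b) $J$ is a point and $M_0^2L_0a\ll1$.

As powers of $1/a$, the quantities $\sigma$ and $L_0$ have exponents $b/2$ and $(1+b)/(1+\tau)$. The exponent of $M_0$ is $b/(2r-2)$ for a point and $(b+2)/(2r-2)$ for a cube. For a cube, (a) is therefore equivalent to $\tau>\tau_{\rm un}$. For a point and $b\le2-2/r$, (b) is equivalent to $\tau>\tau_{\rm pt}$. For a point and $b>2-2/r$ we have $\tau_{\rm pt}=2r/(r-2)$, so that
$$1+\tau>\frac{3r-2}{r-2}\ge2\Big(1+\frac1b\Big)\frac{r-1}{r-2},$$
which gives (a).

Put $M=M_0n^\eta$, $L=\lceil L_0n^\eta\rceil$, $L'=\lceil L_0n^{2\eta}\rceil$ and $\Lambda=\sigma n^{-\eta}$. We fix $\eta>0$ so small that, for large $n$,
$$2M\le\Lambda,\qquad L'a\le\Lambda,\qquad ML'\le\Lambda\ \text{ in case (a)},\qquad M^2L'a\le n^{-3\eta}\ \text{ in case (b)}.$$

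*Step 2. Factorization.* There are vectors in a Hilbert space, with norms at most $C$, such that
$$K((u-x)/h')=\langle k(u),e(x,h')\rangle\qquad(u\in V,\ x\in J,\ h\le h'\le2h).$$
For a point, use the Sobolev space $H^1[1,2]$. Let $k(u)$ be the Lipschitz function $\lambda\mapsto K((u-x)/(\lambda h))$, and let $e(x,h')$ represent evaluation at $h'/h$.

For a cube, use the space whose squared norm is the integral in (A4). Since $\beta>1$, evaluations are uniformly bounded on it by the Cauchy–Schwarz inequality. Let $k(u)$ represent evaluation at $u/h$, and let $e(x,h')=K((h\,\cdot-x)/h')$. This is a translate of a dilate of $K$ by a factor in $[1,2]$, so its norm is bounded.

*Step 3. Truncation and blocks.* Put $\bar Y_i=Y_i\mathbf 1\{|Y_i|\le M,X_i\in V\}$ and $\zeta_i=|Y_i|\mathbf 1\{|Y_i|>M,X_i\in V\}$. Replacing $Y_i$ by $\bar Y_i$ changes every admissible sum by at most $C\sum_{i\le n}(\zeta_i+\mathbb E\zeta_i)$. This is negligible, since its mean is at most $Cn|V|M^{1-r}\ll\sigma$. It vanishes for large $n$ if $r=\infty$.

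Cut $\{1,\dots,n\}$ into alternately long and short blocks, of lengths $L'$ and $L$; the last may be incomplete. Let $\nu_I$ be the number of $i\in I$ with $X_i\in V$. Call the block $I$ *crowded* if $M\nu_I>\Lambda$. In case (a) no block is crowded. In case (b) a crowded block has $\nu_I\ge2$, so the bound on the bivariate densities gives
$$\mathbb E(M^2\nu_I^2;\ I\text{ crowded})\le2M^2\,\mathbb E\nu_I(\nu_I-1)\le CM^2|I|^2a^2\le Cn^{-3\eta}|I|a.\tag{6}$$
Summing (6), we see that a crowded block exists with probability at most $Cn^{-\eta}$. We also get $\sum_I\mathbb E(M\nu_I;\ I\text{ crowded})\le Cn^{-2\eta}\sigma$.

Define
$$B_I=\mathbf 1\{I\text{ not crowded}\}\sum_{i\in I}\bar Y_ik(X_i),$$
so that $\|B_I\|\le C\Lambda$. For each $j$, the function $\phi_i$ of $T_j$ is constant in $i$ on all blocks but at most four exceptional ones. Let $e_{Ij}$ be the vector representing this function, and put $e_{Ij}=0$ on exceptional blocks. An exceptional block that is not crowded contributes at most $C\Lambda+CL'a\le C\Lambda$ to the truncated sum. Hence, with $\xi_{Ij}=\langle B_I-\mathbb EB_I,e_{Ij}\rangle$,
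$$\max_j\Big|T_j-\sum_I\xi_{Ij}\Big|\quad\text{is negligible.}\tag{7}$$

Let $\gamma_{Ij}$ be the contribution of $I$ to $G_j$ if $I$ is long and not exceptional for $j$, and let $\gamma_{Ij}=0$ otherwise. The variance of $G_j-\sum_I\gamma_{Ij}$ is at most $Ca(n^{1-\eta}+L')\ll\sigma^2$. By the Gaussian tail bound,
$$\max_j\Big|G_j-\sum_I\gamma_{Ij}\Big|\quad\text{is negligible.}\tag{8}$$

*Step 4. Covariances.* Let $\phi,\phi'$ be two of the functions above, and put $c_k=\operatorname{Cov}(\bar Y_0\phi(X_0),\bar Y_k\phi'(X_k))$. Then
$$c_0=\int\phi\phi'v+O(aM^{2-r}+a^2).$$
In case (b), $|c_k|\le CM^2a^2$ for $k\ge1$, so $\sum_{1\le k\le L'}|c_k|\ll a$.

In case (a), both variables have $L^r$ norm at most $Ca^{1/r}$. They are both nonzero with probability at most $Ca^2$. We use Hölder's inequality and Davydov's inequality $|\operatorname{Cov}(F,F')|\le C\alpha^{1-2/r}\|F\|_r\|F'\|_r$ (see [18]). They give
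$$\sum_{k\ge1}|c_k|\le Ca^{2/r}\sum_{k\ge1}\min(a^2,k^{-\tau})^{1-2/r}\le Ca^{2-2/r-2/\tau}\ll a.$$

The effect of deleting crowded blocks is controlled by (6) and the Cauchy–Schwarz inequality. Therefore $\mathbb E\xi_{Ij}^2\le C|I|a$ for all blocks. Moreover, for some $\eta'\in(0,\eta]$ and all long blocks,
$$|\mathbb E\xi_{Ij}\xi_{Ik}-\mathbb E\gamma_{Ij}\gamma_{Ik}|\le Cn^{-\eta'}|I|a.$$

*Step 5. Comparison.* Let $t=n^{\eta'/4}/\sigma$, so that $t\Lambda\to0$. Both $|\xi_{Ij}|$ and the standard deviation of $\gamma_{Ij}$ are at most $C\Lambda$. Hence
$$\mathbb E\Theta(t\xi_{Ij})+\mathbb E\Theta(t\gamma_{Ij})\le Ct^3\Lambda|I|a.$$
Apply Theorem 1 to the long blocks, absorbing the means into $z$, and then apply Lemma 1. Uniformly in $z$,
$$\Big|\mathbb E\psi\Big(t\sum_{\rm long}\xi_I-tz\Big)-\mathbb E\psi\Big(t\sum_{\rm long}\gamma_I-tz\Big)\Big|\le C\big(nL^{-1-\tau}+n^{-\eta'}t^2\sigma^2+t^3\Lambda\sigma^2\big)\ll1.$$
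The same estimate holds for the short blocks, where $\gamma_I=0$, because their total length is at most $Cn^{1-\eta}$.

Now use (3) with $u=n^{\eta'/8}$, noting that $De^{-u}\ll1$ and $u/t\ll\sigma$. For the short blocks and the family $\pm T_j$, this shows that $\max_j|\sum_{\rm short}\xi_{Ij}|$ is negligible. For the long blocks, together with (7) and (8), it gives the proposition. ∎

## 4. Functional estimation

### 4.1. Exact strong laws

Put $s(x)=\big(v(x)\int K^2\big)^{1/2}$.

**Theorem 2.** *Assume (A1)–(A3).*

1. *If $\tau>\tau_{\rm pt}$ and $x\in U$, then $\sqrt{nh_n^d}\,(\hat g_n(x)-\mathbb E\hat g_n(x))$ converges in law to $\mathcal N(0,s^2(x))$, and*
$$\limsup_{n\to\infty}\pm\sqrt{\frac{nh_n^d}{2\ln\ln n}}\,\big(\hat g_n(x)-\mathbb E\hat g_n(x)\big)=s(x)\quad a.s.$$
2. *If $\tau>\tau_{\rm un}$ and (A4) holds, then for every compact cube $J\subset U$,*
$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{2\ln h_n^{-d}}}\ \sup_{x\in J}|\hat g_n(x)-\mathbb E\hat g_n(x)|=\max_{x\in J}s(x)\quad a.s.$$

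**Proof.** Asymptotic normality is the case $D=1$ of Proposition 1. Let $\ell_n=\ln\ln n$ for $J=\{x\}$, and $\ell_n=\ln(1/a_n)$ for a cube. Put $u_n=\sigma_n\sqrt{2\ell_n}$ and $s_J=\max_Js$.

*Upper bounds.* Fix $\theta\in(1,2)$ and let $n=n_j=\lfloor\theta^j\rfloor$. For large $j$ and $n_{j-1}<k\le n$, the sums $S_k(x)$ and $S_k(x)-S_n(x)$ are admissible. Denote their counterparts by $\Gamma_k(x)$ and $\Gamma_k(x)-\Gamma_n(x)$. By regular variation, these have variances at most $(s_J^2+o(1))\sigma^2$ and $C(\theta-1)\sigma^2$, with $C$ independent of $\theta$. Also
$$\mathbb E(\Gamma_k(x)-\Gamma_l(x'))^2\le C\sigma^2\Big(\frac{|k-l|}n+\frac{|h_k-h_l|^2+|x-x'|^2}{h^2}\Big).$$
By Dudley's entropy bound, the expected supremum of either family, over $k$ and over $x$ in a cube of side $h$, is at most $C\sigma$.

The supremum of a centered Gaussian family with variances at most $w^2\sigma^2$ exceeds its mean by $u$ with probability at most $\exp(-u^2/(2w^2\sigma^2))$. See [1] for both Gaussian facts. Cover $J$ by $C|V|/a$ cubes of side $h$. For $\epsilon>0$, the supremum over $J$ then exceeds $(w+\epsilon)u_n$ with probability at most $C(|V|/a)e^{-(1+c)\ell_n}$. This is summable in $j$.

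Restricting $x$ to a grid of mesh $h/n^2$ changes the suprema of the sums $S_k$ by a variable of mean $O(1/n)$. Proposition 1 and the Borel–Cantelli lemma now give, almost surely,
$$\limsup_j\max_k\sup_J\frac{|S_k|}{u_{n_j}}\le s_J,\qquad\limsup_j\max_k\sup_J\frac{|S_k-S_{n_j}|}{u_{n_j}}\le C\sqrt{\theta-1}.\tag{9}$$
Letting $\theta\downarrow1$ proves both upper bounds. For the lower bounds we may assume $s_J>0$.

*Lower bound for a cube.* Let $0<s''<s'<s_J$. Choose $\lfloor c/a\rfloor$ points of $J$, more than $2h$ apart, at which $s(x)>s'$. At these points the variables $\Gamma_n(x)$ are independent. Each exceeds $s''u_n+\sigma$ with probability at least $a^{1-c'}$, for some $c'>0$. By Proposition 1, $\mathbb P(\sup_J|S_n|\le s''u_n)\ll1$. Hence $\liminf_j\sup_J|S_{n_j}|/u_{n_j}\ge s_J$ almost surely. The second bound in (9), with $\theta\downarrow1$, extends this to the whole sequence.

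*Lower bound at a point.* Now let $\theta$ be a large integer and $n=\theta^j$. Write $S_n(x)=T'+T''$, where $T'$ collects the terms with $i\le2n/\theta$. By Proposition 1, almost surely $|T'|\le(s(x)+1)\sqrt{2/\theta}\,u_n$ for all large $j$.

Let $0<s'<s(x)\sqrt{1-2/\theta}$ and $E_j=\{T''>s'u_n\}$. Proposition 1 gives $\sum\mathbb P(E_j)=\infty$. For $i<j$ we have $|\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_j})|\le\alpha(\theta^{j-1})$, which is summable over all pairs. By Chebyshev's inequality, infinitely many $E_j$ occur almost surely. Let $\theta\to\infty$, and repeat the argument for $-S_n(x)$. ∎

### 4.2. The thresholds cannot be lowered

Rare long excursions are a classical source of counterexamples under mixing; see [8]. Here the visits to a small cube during an excursion must also be sparse enough to keep the bivariate densities bounded.

In this subsection $U=(0,1)^d$ and (A3) holds. **All the examples can be taken with $X_0$ uniform on $U$. If $r=\infty$, they can instead be taken with $Y_i\equiv1$.**

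**Proposition 2.** *Let $q,L,m,y$ depend on $n$, with $L$ an integer, $0<m\le L$ and $y\ge1$. If $r=\infty$, take $y=y^r=1$. Suppose that*
$$1\ll L,\qquad 1/n\le q\le L^{-1-\tau},\qquad qmy^r\ll|V|,\qquad qm^2\ll La|V|.\tag{10}$$

1. *Let $J=\{x\}$ and $0<\delta_n\ll my\sqrt{q/n}\,/a$. For any statistics $\tilde g_n=\tilde g_n(Z_1,\dots,Z_n)$, there is a process satisfying (A1), (A2) such that $\limsup|\tilde g_n-\mathbb E\hat g_n(x)|/\delta_n>0$ with positive probability. The same is true with $g(x)$ in place of $\mathbb E\hat g_n(x)$. If $\delta_n\ll h_n^\rho$, then $f$ and $g$ are Hölder of order $\rho$ on $U$.*
2. *Let $J$ be a cube and $m=L$. There is a process satisfying (A1), (A2), with $f$ and $g$ constant on $U$, such that $\limsup\sup_J|S_n|/(Ly)>0$ with positive probability.*

**Proof.** Choose $\varphi\in C_c^\infty((-1,1)^d)$ with $|\varphi|\le1$, $\int\varphi=0$, $\varphi(0)\ne0$ and $\int K\varphi\ne0$. This is possible because $K$ is not constant on that cube.

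Let $n_j=2^{2^j}$, $j\ge j_0$. Write $q_j,L_j,m_j,y_j,V_j,\bar h_j$ for the values of $q,L,m,y,V,h$ at $n_j$. Any positive quantity that is $\ll1$ has an arbitrarily small sum along $(n_j)$ when $j_0$ is large.

*Construction.* For every $j$ and every $t\in\mathbb Z$, an *episode* of type $j$ starts at time $t$ with probability $q_j$. It has a center $z$, uniform on $J$, and a sign $\chi=\pm1$ with mean $\vartheta_j$. It claims each of the times $t,\dots,t+L_j-1$ with probability $m_j/L_j$. All these choices are independent. When $J$ is a cube we take $\vartheta_j=0$.

The mean number of claims on a given time is $\sum q_jm_j\le1/4$. A time is *active* if exactly one episode claims it. Thus a given time is active of type $j$ with a probability $\kappa_j\in[q_jm_j/2,\,q_jm_j]$.

Given the episodes, the $Z_i$ are drawn independently, according to one of two models. At an active time of type $j$, put $Q=z+[-\bar h_j,\bar h_j]^d$ and $\varphi_z(u)=\varphi((u-z)/\bar h_j)$.

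- In the *regression model*, $X$ is uniform on $Q$, and $Y=\pm y_j$ with conditional mean $\chi y_j\varphi_z(X)$.
- In the *density model*, used for $r=\infty$, $Y=1$ and $X$ has density $(2\bar h_j)^{-d}(1+\chi\varphi_z)$ on $Q$.

Put $p_j(u)=\kappa_j(2\bar h_j)^{-d}\,\mathbb P(u\in Q)$, which is at most $Cq_jm_j/|V_j|$. Let $p=\sum p_j$ and $\bar p=\sum y_j^2p_j$. By (10), $p\le\bar p\le1/2$. At all other times, $X$ has density proportional to $1-p$ on $U$. At those times $Y=1$ in the density model. In the regression model $Y=\pm\sqrt{(1-\bar p(X))/(1-p(X))}$, with a fair sign.

If all $\vartheta_j$ vanish, then $f=v=1$ and $g$ is constant on $U$. For $J=\{x\}$, nonzero $\vartheta_j$ add to $g$ the uniformly convergent series
$$\sum_j\vartheta_jy_j\kappa_j(2\bar h_j)^{-d}\,\varphi\big((u-x)/\bar h_j\big).\tag{11}$$
In the regression model $f$ and $v$ are unchanged. In the density model $f=v=g$.

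*Verification of (A1).* Suppose that no episode starting at or before time 0 lasts until time $k$. Then $(Z_i)_{i\ge k}$ coincides with the sequence built from the later episodes alone, which is independent of $(Z_i)_{i\le0}$. Hence
$$\alpha(k)\le2\sum_{L_j>k}q_jL_j\le2\sum_{L_j>k}L_j^{-\tau}\le Ck^{-\tau}.$$
The last step holds because $n_j^c\le L_j\le n_j$, so that each dyadic interval contains boundedly many $L_j$.

*Verification of (A2).* The moment condition follows from $\sum y_j^rp_j\le C$. Given the episodes, the density of $X_i$ is at most
$$2+\sum_{\text{episodes claiming }i}2(2\bar h_j)^{-d}\mathbf 1_Q.$$
Multiply these bounds for $i=0$ and $i=k$ and take expectations. Distinct episodes are independent. So the density of $(X_0,X_k)$ is at most
$$C\Big(1+\sum_j\frac{q_jm_j}{|V_j|}\Big)^2+C\sum_jq_jL_j\Big(\frac{m_j}{L_j}\Big)^2\frac1{\bar h_j^d|V_j|},$$
which is finite by (10).

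*Assertion 1.* For a sequence $\omega_j\in\{0,1\}$, choose $\vartheta_j$ so that the $j$th coefficient in (11) equals $\omega_j\delta_{n_j}$. The hypothesis on $\delta_n$ gives $n_jq_j\vartheta_j^2\to0$, and in particular $\vartheta_j\le1$. The $j$th term of (11) has Hölder norm at most $C\delta_{n_j}\bar h_j^{-\rho}$, which proves the smoothness claim.

Changing $\omega_j$ alone changes $\mathbb E\hat g_{n_j}(x)$ by $\delta_{n_j}\int K\varphi$, and changes $g(x)$ by $\delta_{n_j}\varphi(0)$. Only episodes of type $j$ starting at one of at most $2n_j$ times affect $Z_1,\dots,Z_{n_j}$. The Kullback divergence of the law of this sample for $\omega_j=1$ from its law for $\omega_j=0$ is therefore at most $2n_jq_j\vartheta_j^2$. By Pinsker's inequality, the total variation distance tends to 0.

Take the $\omega_j$ to be independent fair bits. For either target and all large $j$, the error of $\tilde g_{n_j}$ is then at least $c\delta_{n_j}$ with probability at least $1/3$. By Fatou's lemma this happens infinitely often with probability at least $1/3$. Hence it does so with positive probability for some fixed $\omega$.

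*Assertion 2.* Let $n=n_j$ be large; note that $L\ll n$. With probability at least $1/3$, an episode of type $j$ starts in $[1,n/2]$. Take the first one. By Markov's inequality, with conditional probability at least $1/2$ it has $\nu\ge L/2$ active times.

Condition on everything except its sign and the observations at these times. Given also $\chi$, the sum $S_n(z)$ has variance at most $C\nu y^2$ and mean $A+\chi\nu y2^{-d}\int K\varphi$, where $A$ does not depend on $\chi$. For one of the two signs this mean has modulus at least $c\nu y$. By Chebyshev's inequality, $\mathbb P(\sup_J|S_n|\ge cLy)$ stays bounded away from 0. Fatou's lemma completes the proof. ∎

**Theorem 3.** *Assume (A3). Suppose that $J$ is a point and $0<\tau<\tau_{\rm pt}$, or that $J$ is a cube and $0<\tau<\tau_{\rm un}$. There are $\epsilon>0$ and a process satisfying (A1), (A2) such that*
$$\limsup_{n\to\infty}n^{-\epsilon}\sqrt{nh_n^d}\ \sup_{x\in J}|\hat g_n(x)-\mathbb E\hat g_n(x)|=\infty\quad a.s.$$

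**Proof.** This is a tail event, and a strongly mixing sequence has a trivial tail. So positive probability suffices.

*A point.* Put $\lambda=n^{1/(1+b)}$, so that $a=\lambda^{-1+o(1)}$, and put $\mu=b'/(r-1)$. Then $\mu<1$, $b'+\mu\le2$ and $1+\tau_{\rm pt}=(1+b')/(1-\mu)$. For small $\eta>0$, take
$$q=\lambda^{-1-b'},\qquad m=\lambda^{(b'-\mu)/2+\eta},\qquad L=\lceil\lambda^{1-\mu+3\eta}\rceil,\qquad y=\lambda^{(\mu-\eta)_+/2}.\tag{12}$$
We have $m\le L$ and $q\ge1/n$. Also $q\le L^{-1-\tau}$, because $\tau<\tau_{\rm pt}$.

As powers of $\lambda$, the ratio $qm^2/(La^2)$ has exponent $-\eta$. The ratio $qmy^r/a$ has exponent $\eta(1-r/2)$ if $r<\infty$, and $\eta-b'/2$ if $r=\infty$. Thus (10) holds. Finally,
$$\frac{my\sqrt{q/n}}a=\frac1\sigma\Big(\frac{qm^2y^2}a\Big)^{1/2}\ge\frac{\lambda^{\eta/2+o(1)}}\sigma.\tag{13}$$
Apply Proposition 2(1) with $\tilde g_n=\hat g_n(x)$ and $\delta_n=\lambda^{\eta/4}/\sigma$.

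*A cube.* Let $\tau'$ be the second term of the maximum in (1). It satisfies $\tau'\ge(1+2/b)\,r/(r-2)$. If $\tau'\le\tau<2r/(r-2)$, then $b>2$ and $\tau<\tau_{\rm pt}$. In that case the previous example applies at a point of $J$.

Suppose now that $\tau<\tau'$. Increasing $\tau$, we may assume $\tau>1/b$. Take
$$q=1/n,\qquad m=L=\lfloor L_0\rfloor,\qquad y=(n/L)^{1/r}n^{-\eta},$$
with $y=1$ if $r=\infty$. Then (10) holds; its last condition reads $L\ll na$. By the exponents in Step 1 of Proposition 1, $\tau<\tau'$ means $\sigma\ll M_0L_0$, that is, $\sigma\ll L^{1-1/r}n^{1/r}$. Hence $\sigma\ll Ly$ for small $\eta$, and Proposition 2(2) applies. ∎

**Remark 1.** Let $\tau<2r/(r-2)$ and let $b$ be arbitrary. Use (12) with $b'$ replaced by $2-2/r$, and take $\vartheta_j=0$. Only the condition $q\ge1/n$ in (10) may fail. Since $L\ll n$, the verification of (A1) and (A2) is unchanged. The independent signs alone give $\operatorname{Var}S_n(x)\ge c\,nqm^2y^2\gg\sigma^2$ along $(n_j)$. So for $\tau_{\rm pt}<\tau<2r/(r-2)$, the moment hypothesis of [7, Theorem 6] can fail for every $p\ge2$ although Theorem 2(1) holds.

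### 4.3. The Nadaraya–Watson estimator and arbitrary estimators

We add the usual smoothness condition, under which the bias is $O(h^\rho)$ on compact subsets of $U$.

**(A5)** The functions $f$ and $g$ are Hölder of order $\rho$ on $U$: their derivatives up to order $k=\lceil\rho\rceil-1$ are bounded, and those of order $k$ are $(\rho-k)$-Hölder. The moments of $K$ of orders $1,\dots,k$ vanish.

For independent data the optimal rates are $n^{-\rho/(2\rho+d)}$ at a point and $(\ln n/n)^{\rho/(2\rho+d)}$ uniformly [20], [21]. From now on $\tau_{\rm pt}$ and $\tau_{\rm un}$ are evaluated at $b=2\rho/d$. In the lower bounds $U=(0,1)^d$.

**Theorem 4.** *Let $K$ be as in (A3), and consider processes satisfying (A1), (A2), (A5).*

1. *If $\tau>\tau_{\rm pt}$, $x\in U$, $f(x)>0$ and $h_n=n^{-1/(2\rho+d)}$, then almost surely*
$$\limsup_{n\to\infty}\pm\frac{n^{\rho/(2\rho+d)}}{\sqrt{2\ln\ln n}}\Big(\frac{\hat g_n(x)}{\hat f_n(x)}-\frac{g(x)}{f(x)}\Big)=\Big(\frac{\operatorname{Var}(Y_0\mid X_0=x)}{f(x)}\int K^2\Big)^{1/2}.$$
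2. *Let $J\subset U$ be a compact cube. If $\tau>\tau_{\rm un}$, (A4) holds and $h_n=(\ln n/n)^{1/(2\rho+d)}$, then $\sup_J|\hat g_n-g|=O((\ln n/n)^{\rho/(2\rho+d)})$ almost surely. An estimator built from medians of kernel estimators has the same rate as soon as $\tau>\max(\tau_{\rm pt},d/(2\rho+d))$, without (A4).*
3. *If $\tau<\tau_{\rm pt}$, there is $\epsilon>0$ such that no estimator of $g(x)$ has error $O(n^{-\rho/(2\rho+d)+\epsilon})$ almost surely for all these processes. This remains true for $X_0$ uniform and, if $r=\infty$, for $Y_i\equiv1$.*

**Proof.** For assertion 1, apply Theorem 2(1) to the responses $Y_i-g(x)/f(x)$ and to the responses 1. The bias is negligible against the iterated logarithm. The first part of assertion 2 follows from Theorem 2(2).

For the second part, let $2^j\le n<2^{j+1}$ and $N=16j$. From the first $2^j$ observations form $2N$ consecutive blocks of length $n'=\lfloor2^j/(2N)\rfloor$, and keep every other block. On each of them compute the kernel estimator with $h=n'^{-1/(2\rho+d)}$.

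By Proposition 1, there is $A$ such that at any $x\in J$ each of these estimators errs by more than $Ah^\rho$ with probability at most $1/4$. For any event $E$ we have $\mathbb E|\mathbb P(E\mid\mathcal A)-\mathbb P(E)|\le2\alpha(\mathcal A,\sigma(E))$. So the joint law of the $N$ error indicators is within $2N\alpha(n')$ of the product law in total variation. By Hoeffding's inequality, the median errs by more than $Ah^\rho$ with probability at most $e^{-2j}+2N\alpha(n')$.

Divide $J$ into equal cubes with side of order $h$. In each, take a product grid of $\lceil\rho\rceil^d$ points in fixed relative positions. There are $O(n'^{d/(2\rho+d)})$ points in all. Since $\tau>d/(2\rho+d)$, almost surely all the medians err by at most $Ah^\rho$ for large $j$. In each cube, interpolate them by a polynomial of degree less than $\lceil\rho\rceil$ in each variable. This operation is uniformly bounded and reproduces the Taylor polynomials of $g$. The uniform error is therefore $O(h^\rho)$, as required.

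For assertion 3, use (12) with $h_n^d=n^{-1/(1+b_1)}$, where $b_1>2\rho/d$. The same $\eta$ works for all $b_1$ near $2\rho/d$. If $b_1$ is near enough, both $h_n^\rho$ and the right side of (13) are $\gg n^{-\rho/(2\rho+d)}$. Choose $\delta_n\gg n^{-\rho/(2\rho+d)}$ that is $\ll$ both of them, and apply Proposition 2(1). ∎

**Remark 2.** If $\rho\ge d/3$, then $\tau_{\rm pt}\ge d/(2\rho+d)$. So $\tau_{\rm pt}$ is also the threshold for attaining the optimal uniform rate by some estimator. For $\tau_{\rm pt}<\tau<\tau_{\rm un}$ the median attains that rate. In the same range the kernel estimator with the usual bandwidth can miss it by a power of $n$, even for constant $f$ and $g$.

For bounded responses, and in particular for densities, the best exponent below the threshold can be computed.

**Theorem 5.** *Let $r=\infty$, $0<\tau<\min(2,2\rho/d)$, $x\in U$, and let $K$ be as in (A3). Put*
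$$e=\frac\tau{2(1+\tau)}\quad\text{if }\rho\le d,\qquad e=\frac{\tau\rho}{\max\{2(\tau\rho+d),\,(1+\tau)(\rho+d)\}}\quad\text{if }\rho>d.$$
*Let $\epsilon>0$. Under (A1), (A2), (A5), the bandwidth $h_n=n^{-e/\rho}$ gives $\hat g_n(x)-g(x)=O(n^{-e+\epsilon})$ almost surely. No estimator has error $O(n^{-e-\epsilon})$ almost surely for all such processes, even with $Y_i\equiv1$.*

**Proof.** Take $h=n^{-e/\rho}$. Let $L=\lfloor\min(L_0,a^{-2/\tau})\rfloor$ if $\tau\ge1$, and $L=\lfloor L_0\rfloor$ otherwise. Up to a constant factor, $k=L$ maximizes $k\min(a^2,k^{-\tau})$ over $k\le L_0$. Put $w^2=nL\min(a^2,L^{-\tau})$. There are three cases:

- if $\rho\le d$, then $w^2\asymp nL_0a^2$;
- if $\rho>d$ and $\tau\ge1$, then $w^2\asymp na^{2-2/\tau}$;
- if $\rho>d$ and $\tau<1$, then $w^2\asymp L_0^2$.

In each case $w\asymp na\,n^{-e}$. Since $e\le\rho/(2\rho+d)$ and $e\le\tau/(1+\tau)$, we also have $\sigma+L_0a\le Cw$.

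For the upper bound, follow the proof of Proposition 1 without truncating $Y_i$, and with all blocks of length $\lceil L_0n^\eta\rceil$. The covariances at lag $k\ge1$ are at most $C\min(a^2,k^{-\tau})$. So the block sums and the counts $\nu_I$ have variances at most $Cn^{2\eta}w^2|I|/n$.

Put $\Lambda=n^{2\eta}w$ and call $I$ crowded if $\nu_I>\Lambda$. Since $\mathbb E\nu_I\le\Lambda/2$,
$$\sum_I\mathbb E(\nu_I^2;\ I\text{ crowded})\le4\sum_I\operatorname{Var}\nu_I\le Cn^{-2\eta}\Lambda^2.$$
Outside an event of probability $\ll1$, crowded and exceptional blocks therefore change the sums by $O(\Lambda)$.

Treat the odd blocks, and then the even blocks, as the short blocks of Step 5, with $t=n^{-\eta}/\Lambda$ and $u=n^{\eta/2}$. This gives
$$\mathbb P\Big(\max_{n/2\le k\le n}|S_k(x)|>n^{4\eta}w\Big)\ll1.$$
Sum over $n=2^j$ and add the bias, which is $O(n^{-e})$.

For the lower bound, take $y=1$, $q=L^{-1-\tau}$ and $m=n^{-\eta}\min(L,a\sqrt{L/q})$. Then $qm/a\le\sqrt{qL}\ll1$, and (10) holds. Moreover $my\sqrt{q/n}/a\asymp n^{-e-\eta}$. Apply Proposition 2(1) with $\delta_n=n^{-e-2\eta}\ll h^\rho$ and $2\eta<\epsilon$. ∎
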